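# Constraint-Based Learning of Minimum-Parameter Augmented Naive Bayes Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kikuya (2021) states that a constraint-based algorithm converges to the augmented naive Bayes (ANB) structure that represents the true distribution with the fewest parameters, provided that the distribution is faithful to a directed acyclic graph. We reach this conclusion without faithfulness and make it uniform in the distribution.

For every fixed $k$, our method runs in polynomial time and uses independence tests with at most $2k$ conditioning variables. It converges almost surely to a minimum-parameter ANB of any strictly positive distribution that has one of treewidth at most $k$. With $n$ features and low-order marginal probabilities bounded below, $O(n^4\varepsilon^{-2}\log n)$ observations suffice to find an ANB that has no more parameters than the optimum and has Kullback–Leibler divergence at most $\varepsilon$. No lower bound on the strength of dependencies is needed.

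We also show that the earlier statement needs a chordality condition, and we give a method for faithful distributions that needs neither chordality nor bounded treewidth.

# Chapter 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable. It becomes a classifier when one variable is designated as the class. In the augmented naive Bayes (ANB) classifier, the class is a parent of every feature and the features form a DAG (Friedman, Geiger, & Goldszmidt, 1997). A natural target of learning is an ANB that represents the true distribution with the fewest parameters.

Sugahara and Ueno (2021) reach this target asymptotically by maximizing the marginal likelihood exactly, which takes exponential time. Sugahara, Kato, Cussens, and Ueno (2026) minimize the number of class-variable parameters instead, by depth-first search or integer programming. Some restriction is needed for polynomial time. Large-sample learning is NP-hard even with three parents per variable (Chickering, Heckerman, & Meek, 2004), and maximizing an arbitrary decomposable score is NP-hard under every treewidth bound $k\ge2$ (Korhonen & Parviainen, 2013).

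The constraint-based approach uses conditional independence (CI) tests. Kikuya (2021) adapted the RAI algorithm of Yehezkel and Lerner (2009) to ANB structures; see also Sugahara, Kishida, Kato, and Ueno (2022). We call this algorithm RAI-ANB. Kikuya's Theorem 3.2 states that it converges almost surely to a minimum-parameter ANB. The theorem assumes a perfect map, and it bounds neither the running time nor the sample size.

The closest polynomial-time results are the following.

- Tree-augmented naive Bayes covers treewidth one (Friedman et al., 1997).
- Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn junction trees of bounded treewidth. They do not minimize the number of parameters over DAGs.
- Ordyniak and Szeider (2013) optimize a score within a given graph of bounded treewidth. The graph must contain every edge of the target, which a Markov network need not do.

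In this paper, we propose a method that learns an undirected graph by CI tests and then selects an ANB by local scores. The ANB may use edges outside the learned graph. We prove that such edges can join only a few of the components left by any small separator, which makes the selection tractable. This gives three results.

1. Almost sure convergence holds without faithfulness, in polynomial time for each fixed treewidth of the target (Theorem 3.1).
2. A finite-sample guarantee holds uniformly, however weak the dependencies are (Theorem 3.2).
3. Under faithfulness, a bound on the number of parents can replace the treewidth bound. In contrast, RAI-ANB can fail on a faithful distribution with four features (Theorem 4.1 and Corollary 4.1).

To our knowledge, no polynomial-time method with the first or second guarantee was known for $k\ge2$.

# Chapter 2. Bayesian Network

## 1. Learning Bayesian Networks

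Let $X_0$ be the class variable and $F=\{X_1,\dots,X_n\}$ the features. We write $u,v,w$ for features. Variable $v$ has $r_v$ states and $X_0$ has $r_0$ states, all between $2$ and $r$. The data are $N$ independent observations from a distribution $P$. **Throughout, $P$ is strictly positive.**

A DAG is an *I-map* of $P$ if $P$ factorizes according to it. It is a *perfect map* if its d-separations are exactly the conditional independences of $P$; then $P$ is *faithful* to it. A *family* is a vertex together with its parents. The *moral graph* makes every family a clique. A set $Z$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of the subgraph on $\{u,v\}\cup Z$ and their ancestors (Lauritzen, 1996).

### 1.1 Elimination orderings

Order the vertices of an undirected graph $J$. Let $C_v$ be the component containing $v$ in the subgraph induced by $v$ and the earlier vertices. Let $S_v$ be the set of neighbors of $C_v$ outside $C_v$, and put $B_v=S_v\cup\{v\}$. We use the following standard facts (Rose, Tarjan, & Lueker, 1976; Lauritzen, 1996).

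- The sets $C_v$ are the subtrees of a rooted *elimination forest*. The components of $J[C_v\setminus\{v\}]$ are the sets $C_u$ for the children $u$ of $v$. The set $S_v$ consists of ancestors of $v$ in this forest.
- Making every $B_v$ a clique gives the chordal *fill graph*, in which $S_v$ is the set of later neighbors of $v$. A graph is chordal exactly when some ordering adds no edge.
- The treewidth of $J$ is the minimum of $\max_v|S_v|$ over all orderings.
- Suppose $P$ factorizes over the bags of a tree decomposition. Then $P$ is the product of its marginals on the bags, divided by the product of its marginals on the intersections of adjacent bags. We call this the *junction tree formula*.

### 1.2 Learning structure

Let $\dim G$ be the number of free parameters of $G$. The BDeu score (Heckerman, Geiger, & Chickering, 1995) has the following well-known property.

**Theorem 2.1.** *Almost surely, for all large $N$, BDeu prefers every I-map to every structure that is not an I-map. Between two I-maps of different dimensions, it prefers the smaller.*

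Indeed, Stirling's formula expresses log BDeu as the maximized log-likelihood minus $\frac12\dim G\log N$, up to $O(1)$. For an I-map, that log-likelihood is within $O(\log\log N)$ of the true one by the law of the iterated logarithm. For any other structure, it falls short by an amount linear in $N$.

## 2. Bayesian Network Classifier

We identify an ANB $G$ with its DAG on $F$, and write $\Pi_v\subseteq F$ for the parents of $v$ other than $X_0$. Then

$$\dim G=r_0-1+r_0\sum_{v\in F}(r_v-1)\prod_{u\in\Pi_v}r_u. \tag{2.1}$$

The *width* of $G$ is the treewidth of the moral graph of this DAG. Width at most $k$ implies $|\Pi_v|\le k$.

Let $\Delta(G)$ be the minimum of $\mathrm{KL}(P\|Q)$ over the distributions $Q$ that factorize according to $G$. With $h$ denoting entropy,

$$\Delta(G)=\sum_{v\in F}h(v\mid\Pi_v,X_0)-h(F\mid X_0). \tag{2.2}$$

The ANB $G$ is an I-map exactly when $\Delta(G)=0$.

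**Definition 2.1.** A *minimum I-map ANB* is an I-map ANB of smallest dimension. We write $M_k$ for the smallest dimension of an I-map ANB of width at most $k$, with $M_k=\infty$ if there is none.

## 3. Constraint-based learning of Bayesian Networks

The Bayes factor test compares the BDeu scores of two structures. In both, the conditioning variables are parents of $u$ and $v$, and one of them also has the edge $u\to v$ (Natori, Uto, & Ueno, 2017). By Theorem 2.1, almost surely all such tests are correct for large $N$.

To measure approximate independence, let $f$ be a positive function of several variables and define

$$\omega_{uv}(f)=\max\left|\log\frac{f(a,b,x)\,f(a',b',x)}{f(a',b,x)\,f(a,b',x)}\right|.$$

Here $a,a'$ are values of $u$, $b,b'$ are values of $v$, and $x$ is a configuration of the other variables. We have $\omega_{uv}(fg^{\pm1})\le\omega_{uv}(f)+\omega_{uv}(g)$, and $\omega_{uv}(f)=0$ unless $f$ involves both $u$ and $v$.

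Write $\omega(u,v\mid Z)$ for $\omega_{uv}$ of the marginal of $P$ on $\{u,v,X_0\}\cup Z$. It vanishes exactly when $u$ and $v$ are independent given $Z\cup\{X_0\}$.

**Definition 2.2.** The CI tests are *$\tau$-accurate* if, for all $u,v$ and all $Z\subseteq F\setminus\{u,v\}$ with $|Z|\le2k-1$, the test given $Z\cup\{X_0\}$ accepts independence when $\omega(u,v\mid Z)=0$ and rejects it when $\omega(u,v\mid Z)>\tau$.

# Chapter 3. Proposed Method

The method takes an integer $k\ge1$, a CI test, and a score of the form $\sum_v s(v,\Pi_v)$. We first describe its two stages and then prove its guarantees.

## 1. Learning ANB using stable separating sets

RAI-ANB deletes an edge after one accepted test. Without faithfulness, that independence may be accidental. We therefore require it to persist when the conditioning set is enlarged. Checking a separator on small additional sets is an idea used by Chechetka and Guestrin (2007) and by Bresler, Mossel, and Sly (2008).

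**Algorithm 1 (edge removal).**

1. Start with the complete graph on $F$.
2. Delete $uv$ if some $S\subseteq F\setminus\{u,v\}$ with $|S|\le k$ has this property: independence given $S\cup T\cup\{X_0\}$ is accepted for every $T\subseteq F\setminus\{u,v\}$ with $|T|\le k-1$.
3. Return the remaining graph $\Gamma$.

The second stage is a dynamic program over separators, following Arnborg, Corneil, and Proskurowski (1987). It handles orders and parent sets as Korhonen and Parviainen (2013) do. To keep the number of subproblems small, it identifies components by residues, as in Fredman, Komlós, and Szemerédi (1984).

An *atom* is a nonempty set $D\subseteq F$ that is connected in $\Gamma$. Its *boundary* $\partial D$ is its set of $\Gamma$-neighbors outside $D$. Its *index* is the least $i$ with $X_i\in D$. Atoms with the same boundary $Y$ are components of $\Gamma-Y$, so they are disjoint and have different indices.

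Put $m=k(k+1)$. A *tag* is a triple $(Y,p,a)$, where $Y\subseteq F$, $p$ is one of the first $\lceil m^2\log_2n\rceil$ primes, and $a$ is a residue modulo $p$. It stands for the union of all atoms with boundary $Y$ and index congruent to $a$.

A *state* is a tuple $(S,C,O,\prec)$ with $|S|\le k$, $O\subseteq S$, and $\prec$ a linear order on $S$. The set $C$ is nonempty, disjoint from $S$, and of one of two kinds:

- a component of $\Gamma-S$; or
- a union of at most $m$ tags, each with $Y\subseteq S$.

The state represents the task of choosing parents for $C\cup O$.

**Algorithm 2 (parent selection).** In order of increasing $|C|$, compute a value $W(S,C,O,\prec)$ by trying all choices of the following.

1. A vertex $v\in C$, and an order $\prec'$ on $B=S\cup\{v\}$ extending $\prec$.
2. Zero or more states $(S_i,C_i,O_i,\prec'|_{S_i})$ of the second kind, with $S_i\subseteq B$, given by at most $m$ tags in total. The $C_i$ must be disjoint subsets of $C\setminus\{v\}$, and the $O_i$ disjoint subsets of $O\cup\{v\}$.
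3. For every $w\in O\cup\{v\}$ lying in no $O_i$, a set $\Pi_w\subseteq B$ of $\prec'$-predecessors of $w$.

Let $W(S,C,O,\prec)$ be the maximum of

$$\sum_iW(S_i,C_i,O_i,\prec'|_{S_i})+\sum_DW(\partial D,D,\emptyset,\prec'|_{\partial D})+\sum_ws(w,\Pi_w). \tag{3.1}$$

Here $D$ ranges over the components of $\Gamma-B$ that make up $C\setminus(\{v\}\cup\bigcup_iC_i)$. A choice has value $-\infty$ if some such $D$ has $|\partial D|>k$.

Finally, return the parent sets attaining $W(\emptyset,D,\emptyset,\emptyset)$ for the components $D$ of $\Gamma$. If one of these values is $-\infty$, return naive Bayes. We denote the output by $\widehat G$.

## 2. I-map ANB with minimum number of parameters

The following definition describes the structures with which Algorithm 2 competes.

**Definition 3.1.** Let $G$ be an ANB, and let $J$ be the union of $\Gamma$ and the moral graph of $G$. An atom $D$ is *plain* if it is a component of $J-\partial D$ and contains no parent of a vertex in $\partial D$. The ANB $G$ is *admissible* if

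- (a) $J$ has treewidth at most $k$; and
- (b) for every $B\subseteq F$, at most $k|B|$ components of $\Gamma-B$ are not plain.

We prove three lemmas. In the first two, $G$ is an I-map ANB of width at most $k$, and the tests are $\tau$-accurate. We fix an ordering of the moral graph of $G$ with all $|S_v|\le k$, and let $J_0$ be its fill graph. Put

$$\xi=\sum_{uv\notin\Gamma}\omega_{uv}(P),$$

where the sum is over unordered pairs of features that are not adjacent in $\Gamma$.

**Lemma 3.1.** *We have $\Gamma\subseteq J_0$ and $\xi\le k(k+1)n\tau$.*

**Proof.** Suppose $u$ precedes $v$ and they are not adjacent in $J_0$. Then $v\notin C_u\cup S_u$, so $S_u$ separates them in the moral graph. For each class value, the conditional distribution of $F$ factorizes over the cliques of that graph. Hence $\omega(u,v\mid S_u\cup T)=0$ for every $T$, and $uv$ is deleted.

Now fix a tree decomposition of the moral graph with at most $n$ bags, each of size at most $k+1$. Let $uv$ be deleted with witness $S$. Add $S\cup\{X_0\}$ to every bag and apply the junction tree formula to $P$. Any factor involving both $u$ and $v$ is a marginal on $\{u,v,X_0\}\cup S\cup T$ with $|T|\le k-1$. The corresponding test was accepted, so this factor contributes at most $\tau$ to $\omega_{uv}(P)$.

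Thus $\omega_{uv}(P)$ is at most $\tau$ times the number of original bags and adjacent-bag intersections containing both vertices. There are fewer than $2n$ bags and intersections, and each contains at most $k(k+1)/2$ pairs. Summing proves the bound. □

Write $p_v=P(v\mid\Pi_v,X_0)$. Call an edge $u\to v$ of $G$ *weak* if changing the value of $u$ alone never changes $\log p_v$ by more than $4\xi$. Let $G'$ be $G$ with its weak edges removed. The next lemma is the central step. It uses the truncated factorization of Pearl (2000) as an algebraic device.

**Lemma 3.2.** *The ANB $G'$ is admissible, and $\Delta(G')\le8k^2n\xi^2$.*

**Proof.** Let $J$ be the union of $\Gamma$ and the moral graph of $G'$. Lemma 3.1 gives $J\subseteq J_0$, which proves (a).

For (b), the vertices of $B$ have at most $k|B|$ parents in $G$. It suffices to show that a component $D$ of $\Gamma-B$ containing none of these parents is plain. Put $S=\partial D\subseteq B$ and $E=F\setminus(D\cup S)$.

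Fix values of $S\cup\{X_0\}$ and consider the function

$$Q(x_D,x_E)=\prod_{v\in D\cup E}p_v=\frac{P}{P(X_0)\prod_{w\in S}p_w}.$$

The denominator involves no variable of $D$. Hence $\omega_{uv}(Q)\le\omega_{uv}(P)$ for $u\in D$ and $v\in E$. None of these pairs is an edge of $\Gamma$. Fix a configuration $(y_D,y_E)$. Changing the coordinates of $D$ and of $E$ one at a time gives

$$\left|\log\frac{Q(x_D,x_E)\,Q(y_D,y_E)}{Q(x_D,y_E)\,Q(y_D,x_E)}\right|\le\sum_{u\in D,\,v\in E}\omega_{uv}(Q)\le\xi.$$

So $Q$ is everywhere within a factor $e^{\pm\xi}$ of a product $f(x_D)g(x_E)$.

Order $D\cup E$ topologically in $G$. For $v\in D\cup E$, the table $p_v$ is a ratio of two sums of $Q$. The numerator sums over the variables after $v$, and the denominator also sums over $v$. The same ratio for $fg$ involves only variables on the side, $D$ or $E$, that contains $v$. It differs from $p_v$ by a factor of at most $e^{2\xi}$. Changing a variable on the other side therefore changes $\log p_v$ by at most $4\xi$. The values of $S\cup\{X_0\}$ were arbitrary, so every edge of $G$ between $D$ and $E$ is weak.

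It follows that $G'$ has no edge between $D$ and $E$. A common child in $G'$ of a vertex of $D$ and a vertex of $E$ would then lie in $S$, which the choice of $D$ excludes. Thus $J$ has no edge between $D$ and $E$, and $D$ is plain.

To bound $\Delta(G')$, obtain $p'_v$ from $p_v$ by fixing the values of the deleted parents. Then $|\log(p'_v/p_v)|\le4kξ$. For each parent configuration, Hoeffding's lemma gives

$$0=\log \mathbb E_{p_v}\frac{p'_v}{p_v}\le-\mathrm{KL}(p_v\|p'_v)+8k^2\xi^2.$$

The distribution $P(X_0)\prod_vp'_v$ factorizes according to $G'$. Averaging over parent configurations and summing over $v$ completes the proof. □

**Lemma 3.3.** *Given the local scores, Algorithm 2 takes $2^{O(k^3)}n^{k+O(1)}$ operations. Its output is an ANB of width at most $k$ whose score is at least that of every admissible ANB.*

**Proof.** *Running time.* For a fixed $B$, there are $2^{k+1}(k\log n)^{O(1)}$ tags with $Y\subseteq B$. The number of lists of at most $m$ tags is therefore $2^{O(k^3)}(\log n)^{O(k^2)}$. This is at most $2^{O(k^3)}n$, because $(\log n)^t\le t!\,n$. There are $O(n^k)$ sets $S$, and all remaining choices contribute a factor $2^{O(k^3)}n^{O(1)}$.

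*The output is valid.* We claim that a finite value $W(S,C,O,\prec)$ is the total score of parent sets $\Pi_w\subseteq C\cup S$, for $w\in C\cup O$, with two properties:

- some linear order of $C\cup S$ extending $\prec$ puts these parents before their children;
- some tree decomposition on $C\cup S$ of width at most $k$ has $S$ in a bag and each of these families in a bag.

Use induction on $|C|$. The subproblems in (3.1) overlap only in $B$, and every vertex of $C\cup O$ receives exactly one parent set. Their orders agree with $\prec'$ on $B$, so they can be merged by inserting the vertices of each subproblem into $\prec'$. Their tree decompositions can be joined to a new bag $B$. This proves the claim, and with it the validity of the output.

*Comparison with an admissible ANB.* Let $G$ be admissible, let $J$ be as in Definition 3.1, and let $\prec$ be a topological order of $G$. Take an elimination ordering of $J$ with all $|S_v|\le k$. For the rest of this proof, "child" and "ancestor" refer to its forest, and "parent" refers to $G$. Let $O_v$ be the set of vertices in $S_v$ that have a parent in $C_v$.

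Since $\Gamma\subseteq J$, the set $C_v$ is a union of components of $\Gamma-S_v$, which we call its *pieces*. If one piece is plain, it equals $C_v$, because $C_v$ is connected in $J$. In this case $S_v=\partial C_v$ and $O_v=\emptyset$, and we call $v$ plain. Otherwise no piece is plain, and by (b) there are at most $k^2$ pieces. Condition (b) with $B=\emptyset$ shows that a non-plain atom has nonempty boundary.

*Step 1: assigning tags.* For nonempty $Y$ with $|Y|\le k$, let $w(Y)$ be its earliest vertex in the elimination ordering. Call an atom with boundary $Y$ *exceptional* if it is not plain or if it meets $S_{w(Y)}$. There are at most $k^2+k=m$ exceptional atoms with boundary $Y$.

The product of the absolute differences of their indices is less than $n^{m^2}$, so it has fewer than $m^2\log_2n$ distinct prime factors. Some permitted prime $p_Y$ therefore gives these atoms distinct residues. For a non-plain piece $D$, let $\widehat D$ be the set given by the tag with boundary $\partial D$, prime $p_{\partial D}$, and the residue of $D$.

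Let $D$ be a non-plain piece of $C_v$, and put $w=w(\partial D)$. We show:

> (∗) Every atom $D'\ne D$ in the tag of $D$ equals $C_z$ for a plain child $z$ of $w$, and is disjoint from $C_v\cup S_v$.

Since $\partial D\subseteq S_v$, the vertex $w$ is a proper ancestor of $v$, and $\partial D\subseteq B_w$. The atom $D'$ is not exceptional, so it is plain and avoids $S_w$. It is connected and adjacent to $w$, so it lies in $C_w\setminus\{w\}$. Being a component of $J-\partial D$, it equals $C_z$ for a child $z$ of $w$.

Let $z'$ be the child of $w$ with $v\in C_{z'}$. Then $C_{z'}$ contains $D$ while $C_z$ does not, so $z\ne z'$. Since $C_v\cup S_v\subseteq C_{z'}\cup B_w$, statement (∗) follows.

Put $\widehat C_v=C_v$ if $v$ is plain. Otherwise let $\widehat C_v$ be the union of $\widehat D$ over the pieces $D$ of $C_v$. By (∗), the tuple $(S_v,\widehat C_v,O_v,\prec|_{S_v})$ is a state.

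*Step 2: following $G$ in the recurrence.* We prove by induction on $|\widehat C_v|$ that

$$W(S_v,\widehat C_v,O_v,\prec|_{S_v})\ge\sum_{w\in\widehat C_v\cup O_v}s(w,\Pi_w). \tag{3.2}$$

In (3.1), choose the vertex $v$, the order $\prec|_{B_v}$, and the states of the non-plain children $u$ of $v$. The pieces of these children are non-plain components of $\Gamma-B_v$, so they use at most $m$ tags. Their sets $\widehat D$ are pairwise disjoint by (∗) and the choice of primes.

Each of these sets $\widehat D$ lies in $\widehat C_v\setminus\{v\}$:

- If $v\in\partial D$, then $w(\partial D)=v$, and (∗) gives $\widehat D\subseteq C_v\setminus\{v\}$.
- Otherwise $D$ is also a non-plain piece of $C_v$. Then $\widehat D\subseteq\widehat C_v$, and $\widehat D$ avoids $v$ by (∗).

The rest of $\widehat C_v\setminus\{v\}$ consists of sets $C_z$ with $z$ plain, each a component of $\Gamma-B_v$. They form the second sum in (3.1), and the induction hypothesis applies to them.

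It remains to place the families of the vertices $w\in O_v\cup\{v\}$. Each is a clique of $J$ meeting $C_v$. It therefore either lies in $B_v$ or meets $C_u$ for exactly one child $u$ of $v$. In the first case, choose $\Pi_w$ in item 3 of Algorithm 2. In the second case, $w\in O_u$ and $u$ is not plain. Conversely, every $O_u$ lies in $O_v\cup\{v\}$. The choice is thus permitted, and (3.2) follows.

By (b) with $B=\emptyset$, the components of $\Gamma$ are plain and are the components of $J$. Summing (3.2) over the roots of the forest proves the lemma. □

From these lemmas we obtain the two main theorems.

**Theorem 3.1.** *Use Bayes factor tests and the log BDeu score. The proposed method performs $O(n^{2k+1})$ tests, each with at most $2k$ conditioning variables including $X_0$. It evaluates $O(n^{k+1})$ local scores and performs $2^{O(k^3)}n^{2k+O(1)}$ other operations.*

*Let $P$ be any strictly positive distribution with $M_k<\infty$. Almost surely, for all large $N$, the output is an I-map ANB with exactly $M_k$ parameters. In particular, if some minimum I-map ANB has width at most $k$, the output is eventually a minimum I-map ANB.*

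**Proof.** The counts follow from Algorithm 1 and Lemma 3.3. Almost surely, the tests are eventually $0$-accurate, and then $\xi=0$. Apply Lemma 3.2 to an I-map $G$ of width at most $k$ and dimension $M_k$. The resulting $G'$ is an admissible I-map with $\dim G'\le M_k$.

By Lemma 3.3, the output scores at least as well as $G'$. By Theorem 2.1, it is eventually an I-map of dimension at most $M_k$. Its width is at most $k$, so equality holds. □

Every ANB has width at most $n-1$. For that value of $k$, the conclusion therefore holds for every strictly positive distribution.

For the uniform result, let $\mu$ be the smallest probability of a configuration of $X_0$ and at most $2k+1$ features. If $P$ is generated by any Bayesian network whose table entries are at least $\beta$, then $\mu\ge\beta^{2k+2}$. Given $0<\varepsilon\le1$, put

$$\lambda=\frac{\varepsilon}{nr^{k+2}},\qquad \zeta=\frac{\varepsilon}{64k^3n^2r^{k+3}}.$$

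Accept independence when the empirical table has no empty cell and the empirical value of $\omega(u,v\mid Z)$ is at most $4\zeta$. With $\widehat h$ denoting empirical entropy, use the score

$$s(v,\Pi)=-\widehat h(v\mid\Pi,X_0)-\lambda r_0(r_v-1)\prod_{u\in\Pi}r_u.$$

**Theorem 3.2.** *Let $P$ be strictly positive with $M_k<\infty$, and let*

$$N\ge\frac{12}{\mu\zeta^2}\log\frac{2(2nr)^{2k+2}}{\delta}.$$

*With this test and score, with probability at least $1-\delta$,*

$$\dim\widehat G\le M_k\qquad\text{and}\qquad\Delta(\widehat G)\le\varepsilon.$$

*On the same event, the classifier with structure $\widehat G$ and empirical tables has error at most the Bayes error plus $2\sqrt\varepsilon$. The operation counts of Theorem 3.1 still apply.*

**Proof.** There are at most $(2nr)^{2k+2}$ configurations of $X_0$ and at most $2k+1$ features. By the Chernoff bound, each empirical frequency has relative error above $\zeta/2$ with probability at most $2e^{-N\mu\zeta^2/12}$. So with probability at least $1-\delta$, all relative errors are at most $\zeta/2$, and all log-frequencies are within $\zeta$ of their true values. We work on this event.

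Every empirical $\omega$ is within $4\zeta$ of its true value, so the tests are $8\zeta$-accurate. Lemma 3.1 gives $\xi\le16k^2n\zeta$. Lemma 3.2 then gives an admissible $G'$ with $\dim G'\le M_k$ and

$$\Delta(G')\le2048k^6n^3\zeta^2\le\lambda/2.$$

For $|\Pi|\le k$, the error of $\widehat h(v\mid\Pi,X_0)$ is at most $2\zeta+\frac12\zeta\log r\le2r\zeta$. The first term comes from the logarithms and the second from their weights. By Lemma 3.3 and (2.2),

$$\Delta(\widehat G)+\lambda\dim\widehat G\le\Delta(G')+\lambda\dim G'+4nr\zeta<\lambda(M_k+1).$$

Since $\Delta\ge0$ and dimensions are integers, $\dim\widehat G\le M_k$. Equation (2.1) gives $M_k+1\le nr^{k+2}$, so $\Delta(\widehat G)\le\varepsilon$.

The fitted distribution $\widehat P$ satisfies $\mathrm{KL}(P\|\widehat P)\le\varepsilon+(2n+1)\zeta\le2\varepsilon$. The excess error of its classifier is at most $\|P-\widehat P\|_1$, which is at most $2\sqrt\varepsilon$ by Pinsker's inequality. □

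# Chapter 4. Comparison with Other Methods

## 1. Comparison with RAI-ANB

We now return to the assumption of Kikuya (2021), read in its usual sense: $P$ has a perfect map $G^*$ on $F\cup\{X_0\}$. Let $A$ be the set of proper ancestors of $X_0$. Let $H$ be the moral graph of $G^*[A\cup\{X_0\}]$ with $X_0$ removed, and let $\Pi_v^*$ be the feature parents of $v$ in $G^*$.

Call two features *inseparable* if no set containing $X_0$ makes them conditionally independent. In Kikuya's argument, the limiting edges of RAI-ANB are exactly the inseparable pairs.

**Theorem 4.1.** *Suppose $P$ has a perfect map $G^*$.*

1. *Take a minimum I-map ANB of the marginal on $A\cup\{X_0\}$, and give every feature $v\notin A$ the parents $\Pi_v^*$. The result is a minimum I-map ANB of $P$.*
2. *Suppose some minimum I-map ANB of $P$ has all $|\Pi_v|\le k$. Then that marginal has a minimum I-map ANB of width at most $k$, and $G^*$ has in-degree at most $k+1$.*
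3. *An I-map ANB whose edges are exactly the inseparable pairs exists if and only if $H$ is chordal.*

**Proof.** Every I-map ANB of the marginal extends as in item 1 to an I-map of $P$, because $A\cup\{X_0\}$ is closed under taking ancestors. The extension always adds the same number of parameters.

For an elimination ordering $\pi$ of $H$, let $G_\pi$ give the parents $S_v$ to $v\in A$ and the parents $\Pi_v^*$ to $v\notin A$. For $v\in A$, the set $S_v\cup\{X_0\}$ separates $v$ from the other later vertices in the moral graph of $G^*[A\cup\{X_0\}]$. The chain rule in the reverse of $\pi$ shows that $G_\pi$ is an I-map.

Call a set of features *covered* by an ANB if one of its members has all the others as parents. These sets form the characteristic imset of Studený, Hemmecke, and Lindner (2010). The member is unique by acyclicity, so expanding (2.1) gives

$$\dim G=r_0-1+r_0\sum_{U\text{ covered}}\ \prod_{u\in U}(r_u-1). \tag{4.1}$$

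Let $G$ be any I-map ANB, with a topological order that starts at $X_0$. Let $\pi$ be the reverse of this order on $A$. If $u$ precedes $w$ and is not its parent, then $u$ and $w$ are independent given the other predecessors of $w$. We use this to show that $G$ covers every set that $G_\pi$ covers.

- Let $w\in A$ and $u\in S_w$. In $H$, a path joins $u$ to $w$ through $C_w$, avoiding the other predecessors of $w$. This path is present in every moral graph used for d-separation given a set containing $X_0$. By faithfulness, $u$ is a parent of $w$ in $G$.
- Let $v\notin A$ and $v\in U\subseteq\{v\}\cup\Pi_v^*$. Let $w$ be the last member of $U$ in the order of $G$, and let $u$ be another member. Either $u$ and $w$ are adjacent in $G^*$, or their common child $v$ is among the other predecessors of $w$. Again $u$ is a parent of $w$ in $G$.

By (4.1), $\dim G\ge\dim G_\pi$. The minimum is therefore attained by an extension from $A$, which proves item 1.

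If $G$ is minimum with all $|\Pi_v|\le k$, then $G_\pi$ is minimum, and all $|S_v|\le k$. The restriction of $G_\pi$ to $A$ is then minimum for the marginal. Its moral graph is the fill graph, so its width is at most $k$. Covered sets have size at most $k+1$, which gives $|\Pi_v^*|\le k$ outside $A$. The $G^*$-parents of a vertex in $A\cup\{X_0\}$ form a clique of $H$, so they number at most $k+1$. This proves item 2.

By the moral graph criterion, the inseparable pairs within $A$ are the edges of $H$. We have shown that every I-map ANB contains a fill graph of $H$. If it has only inseparable edges, then $H$ is chordal. Conversely, if $H$ is chordal, choose $\pi$ that adds no edge. Every edge of $G_\pi$ is then inseparable, and every non-adjacent pair is separable because $G_\pi$ is an I-map. This proves item 3. □

For example, let $G^*$ have the edges

$$X_1\to X_2\to X_3\to X_0,\qquad X_1\to X_4\to X_0.$$

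Then $H$ is a chordless four-cycle, and no acyclic orientation of the inseparable pairs is an I-map. **Kikuya's Theorem 3.2 therefore fails without a further condition.** The underlying effect, that conditioning creates undirected dependence, is familiar from work on selection bias (Chickering & Meek, 2002). Our method handles this example with $k=2$, adding a chord that is absent from $\Gamma$.

**Corollary 4.1.** *For each fixed $k$, a polynomial-time method converges almost surely to a minimum I-map ANB whenever $P$ is faithful and some minimum I-map ANB has all $|\Pi_v|\le k$. No bound on its width is required.*

**Proof.** By item 2, every non-adjacent pair of $G^*$ is separated by at most $k+1$ variables. Testing all such sets recovers the skeleton and the v-structures, and hence a perfect map (Spirtes, Glymour, & Scheines, 2000). Apply Theorem 3.1 to the ancestors of $X_0$ in this map, and extend the result by item 1. □

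Running both methods and keeping the output with the larger BDeu score gives convergence under either set of hypotheses.

## 2. Comparison with other low-order methods

Let the features take the values $\pm1$. Let $P_\emptyset$ be uniform, and for $K\subseteq F$ with $|K|=k+1$ put

$$P_K=P_\emptyset\cdot\Bigl(1+\tfrac12\prod_{v\in K}x_v\Bigr).$$

The expansion of $\log P_K$ contains the monomial $\prod_{v\in K}x_v$, so every I-map has a family containing $K$. One such family suffices. Hence the minimum I-map ANBs have width $k$. For $k\ge2$, all pairs of features are independent given $X_0$, and RAI-ANB converges to naive Bayes, which is not an I-map.

**Proposition 4.1.** *Consider a deterministic method that reads exact marginals on $X_0$ and at most $q$ features, where $q\ge k+1$. Suppose it returns a minimum I-map ANB whenever one has width at most $k$. Then it reads at least $\binom n{k+1}/\binom q{k+1}$ marginals on input $P_\emptyset$.*

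**Proof.** Otherwise some $K$ is contained in none of the sets read. All the marginals read are then the same under $P_K$ and $P_\emptyset$. The method returns naive Bayes for both, which is wrong for $P_K$. □

Thus the exponent $2k+1$ in our number of tests is within a factor of two of the best possible for deterministic methods of bounded order.

# Chapter 5. Conclusion

We have shown that a minimum I-map ANB can be learned without faithfulness, in polynomial time for each fixed width. Polynomially many observations give an accurate ANB with no excess parameters, uniformly over the strength of the dependencies. For faithful distributions, we identified the chordality condition that RAI-ANB needs and gave a method that does not need it.

The results have limits. The method requires strict positivity and a bound $k$, and its second stage uses local scores as well as test decisions. If every minimum I-map ANB has width above $k$, Theorem 3.1 gives only the minimum within width $k$, provided an I-map of that width exists. We have not evaluated the method experimentally. Allowing zero probabilities and reducing the factor $n^4$ in the sample size remain open.
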